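# Optimal Zeroth-Order Coordinate Methods for Decentralized Non-convex Optimization without Variance or Similarity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic non-convex optimization in $\mathbb R^p$ by $n$ networked agents that observe only function values. Zhang et al. state the rate $\mathcal O(\sqrt{p/(nT)})$ after $T$ rounds, assuming global bounds on the gradient variance and on the dissimilarity of the agents. We replace both bounds by a moment condition at the initial point. If the variance at that point is finite, our coordinate method attains the faster rate $\mathcal O((p/(nT))^{1/2+2/p})$ for $p\ge5$, and $\mathcal O(1/(nT))$ for $p\le3$. A lower bound matches it up to absolute constants in every dimension $p\neq4$, and up to a logarithmic factor for $p=4$. For $p\ge5$ the exponent rises to $2/3+4/(3p)$ under the original assumptions, above the best known value $2/3$. Without those assumptions, this larger exponent still holds asymptotically for each problem with a bounded optimal set.

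## 1 Introduction

Optimization over networks goes back to Tsitsiklis [1] and is now common in control and machine learning. In its stochastic form, $n$ agents that talk only to their neighbors solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E[F_i(x,\xi_i)].\tag{1}$$
When the costs come from a simulator or a black-box model, only values of $F_i$ can be observed, and zeroth-order (ZO) methods are needed.

Several ZO methods address (1). ZONE-M [2] uses batches that grow with the horizon $T$. Yi et al. [3] bound the squared gradient norm by $\mathcal O(\sqrt{p/(nT)})$. Zhang et al. [4] state the bound $\mathcal O(\sqrt{p/(nT)})+\mathcal O(n/T)$, for $T\ge n^3/p$, for the coordinate methods ZOOM and ZOOM-PB, the latter in the $\ell_{1+\gamma}$ norm. A later version of ZOOM-PB [5] has the same leading order.

The theorems of [4] assume a connected graph, a minimizer, smooth sample functions, and
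$$\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma_1^2,\qquad \|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_2^2\qquad\forall x,i.\tag{2}$$
Both inequalities can fail even for least squares. Heterogeneous costs are studied in [6]. The fastest rate we know for (1) is $\mathcal O((p/(nT))^{2/3})$, achieved by DZOVR [7]. That method uses four evaluations per sample, and it relaxes (2) by adding multiples of squared gradient norms on the right.

Three lines of centralized work are also close to ours:

- Xia and Yuan [8] prove that $\Omega(p\epsilon^{-4})$ evaluations are needed in high dimension when the samples need not be smooth.
- For first-order oracles whose variance grows quadratically, Fazla et al. [9] obtain the complexity $\epsilon^{-4}$ under mean-square smoothness; see also [10]. This is the first-order counterpart of the part $1/2$ of our exponent.
- For exact oracles on a cube, Vavasis [11] showed that a grid search before gradient descent improves the exponent in fixed dimension. See [12, 13] for later progress.

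In this paper we propose ZORT, a Zeroth-Order Recursive method with a Tournament, and determine the minimax rate of (1) without (2). The table lists the leading terms for $p\ge5$ and a constant number of evaluations per sample.

| Result | Extra hypothesis | Rate |
|---|---|---|
| ZOOM [4] | (2) | $(p/nT)^{1/2}$ |
| DZOVR [7] | relaxed (2) | $(p/nT)^{2/3}$ |
| Theorems 1 and 4 | finite variance at one point | $(p/nT)^{1/2+2/p}$, optimal |
| Theorem 2 | (2) or relaxed (2) | $(p/nT)^{2/3+4/(3p)}$ |
| Theorem 3 (fixed problem, $T\to\infty$) | finite variance at one point, bounded optimal set | $(p/nT)^{2/3+4/(3p)}$ |

The rate of [4] survives even with infinite variance, provided a moment of order $4/3$ is finite at one point. The gain in the exponent becomes substantial only when $nT$ is exponential in $p$. The removal of (2) and the optimality statement need no such condition.

ZORT combines the warm start of [11], recursive gradient estimates [14, 15], multilevel sample allocation [16], staged elimination in the spirit of [17], and the median of means [18]. We run the recursion along a tree of nets. This compares distant points without any variance bound and, for $p\ne4$, without logarithmic loss.

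## 2 Background and Assumptions

The letters $C,c$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Graph and Oracle Model

The agents are the vertices of an undirected graph of diameter at most $D$, where $1\le D\le n$. They share an initial point, which we take to be $0$.

Fix $n_c\in\{1,\dots,p\}$. In each of $T$ rounds, agent $i$ chooses at most $2(n_c+1)$ points and evaluates $F_i(\cdot,\xi_i)$ there for a fresh independent $\xi_i$. It then exchanges messages with its neighbors. The effective number of full gradient samples is
$$S=n_cnT/p.$$

### 2.2 Smooth Functions

A function is $L$-smooth if its gradient is $L$-Lipschitz. If $f$ is $L$-smooth with minimum $f^*$, then
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2,\qquad\|\nabla f(x)\|^2\le2L(f(x)-f^*).\tag{3}$$

### 2.3 Gradient Approximation

As in [4], an agent draws a uniform set $\mathcal I$ of $n_c$ coordinates and forms
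$$G_i(x)=\frac p{n_c}\sum_{j\in\mathcal I}\frac{F_i(x+\delta e_j,\xi_i)-F_i(x,\xi_i)}{\delta}\,e_j .$$
We use two subroutines, each with a real size parameter $b>0$.

- **Grad$(b;x)$** averages $G_i(x)$ over all agents and $\tau=\lceil bT/S\rceil$ rounds.
- **Diff$(b)$** receives $M$ tasks $(X^a,y^a)$, where $y^a$ is a point and $X^a$ is a point or a random point of known law. It runs for $\tau=\lceil bMT/S\rceil$ rounds. In each round, every agent picks a uniform task $a$ and an independent copy of $X^a$. It reports $G_i(X^a)-G_i(y^a)$, using the same $\xi_i$ and $\mathcal I$ in both terms. The output $d^a$ is $M/(n\tau)$ times the sum of the reports on task $a$.

Reports are forwarded along shortest paths, so all agents know the outputs $D$ rounds after sampling ends. Remark 2 discusses message size.

The *ideal version* of an estimate uses the same points and random choices, with partial derivatives in place of difference quotients.

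### 2.4 Assumptions

**Assumption 1.** The graph is connected.

**Assumption 2.** The function $f$ has a minimizer $x^*$. We fix bounds $R\ge\|x^*\|$ and $\Delta\ge f(0)-f^*$.

**Assumption 3.** Almost every $F_i(\cdot,\xi_i)$ is $L$-smooth.

**Assumption 4.** For some $\alpha\in(1,2]$ and $\sigma>0$, we have $\frac1n\sum_i\mathbb E\|\nabla F_i(0,\xi_i)\|^\alpha\le\sigma^\alpha$.

Assumptions 1–3 are those of [4]. Assumption 4 replaces (2) and concerns only the initial point. Dominated convergence gives $\nabla f_i=\mathbb E\nabla F_i$. By (3), we may and do take $0<\Delta\le LR^2/2$.

We write $\mathbb B=\{x:\|x\|\le R\}$ and $V(x)=\frac1n\sum_i\mathbb E\|\nabla F_i(x,\xi_i)\|^2$.

## 3 Proposed Algorithm

### 3.1 Algorithm Description

Let $\bar p=\max\{p,4\}$. Let $\lambda=\ln^{3/2}(e+S)$ if $p=4$, and $\lambda=1$ otherwise. Set
$$\rho=\sigma S^{1/\alpha-1},\qquad \Gamma=\min\{\Delta,\ \lambda LR^2S^{-2/\bar p}+R\rho\},\qquad 0<\delta\le\frac{\rho}{pLST}.$$

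Let $J$ be the largest integer with $(15\cdot2^J)^{\bar p}\le S$, and put $r_l=2^{-l}R$. Starting from $\mathcal N_0=\{0\}$, extend $\mathcal N_{l-1}$ to a maximal $r_l$-separated subset $\mathcal N_l$ of $\mathbb B$, for $l=1,\dots,J$.

These sets are the levels of a tree, in which copies of a point on different levels are different nodes. The parent $u^-$ of $u\in\mathcal N_l$ is a nearest point of $\mathcal N_{l-1}$, so $\|u-u^-\|\le2r_l$. Comparing volumes shows that $|\mathcal N_l|\le(3\cdot2^l)^p$ and that each node has at most $5^p$ children.

Let $\omega_1,\dots,\omega_J$ sum to one and be proportional to $2^{l/2}$ if $p\ge5$, to $1$ if $p=4$, and to $2^{-l/2}$ if $p\le3$. Put
$$b_l=\frac{\omega_lS}{10\,(3\cdot2^l)^p}.$$

**Algorithm 1 (ZORT).**

1. Let $g(0)$ be the coordinatewise median of five calls Grad$(S/100;0)$.
2. If $\Gamma=\Delta$ or $J<1$, set $x_1=0$ and go to step 5.
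3. For $l=1,\dots,J$, call Diff$(b_l)$ on the tasks $(u,u^-)$, $u\in\mathcal N_l$. Set $g(u)=g(u^-)+d^u$.
4. Set $w(u)=u$ on level $J$. For $l=J,\dots,1$:
   - call Diff$(b_l)$ on the tasks $(X^u,u^-)$, $u\in\mathcal N_l$, where $X^u$ is uniform on the segment $[u^-,w(u)]$;
   - with these new outputs, give $u$ the score $\langle g(u^-)+d^u,\,w(u)-u^-\rangle$;
   - let each node of level $l-1$ inherit $w$ from its child of least score.

   Let $x_1$ be the point inherited by the root.
5. For $k=1,\dots,K$:
   - if $q$ divides $k-1$, let $g_k$ be a *fresh estimate*;
   - otherwise, let $g_k=g_{k-1}+d$, where $d$ is the output of Diff$(q)$ on $(x_k,x_{k-1})$;
   - set $x_{k+1}=x_k-g_k/(4L)$.
6. Output $\hat x$, chosen uniformly from $x_1,\dots,x_K$. If $K=0$, output $x_1$.

**Option 1.** Take $K=q=\lfloor\sqrt S/10\rfloor$. The single fresh estimate is $g(0)$ plus the output of Diff$(S/10)$ on $(x_1,0)$.

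**Option 2.** Take $K=\lfloor L\Gamma/\epsilon^2\rfloor$, $b=\sigma^2/\epsilon^2$ and $q=\lceil\sqrt b\rceil$, where
$$\epsilon^2=10\Big[\Big(\frac{\sigma L\Gamma}S\Big)^{2/3}+\frac{\sigma^2}S+\frac{L\Gamma D}T\Big].\tag{4}$$
The fresh estimates are Grad$(b;x_k)$.

All agents hold the same iterates, so the consensus error is zero.

### 3.2 Convergence Analysis

Let $S_0$ be a sufficiently large absolute constant, and define
$$\mathcal E=\frac{\sigma^2}{S^{2-2/\alpha}}+\frac{L\Delta_S}{\sqrt S},\qquad \Delta_S=\min\{\Delta,\ LR^2S^{-2/\bar p}\}.$$

**Theorem 1.** *Suppose Assumptions 1–4 hold, $S\ge S_0$, and $T\ge n_cnD^2/p$. Then Algorithm 1 with Option 1 ends within $T$ rounds, and for every $\gamma\in[0,1]$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|_{1+\gamma}^2\le C\lambda\,p^{\frac{1-\gamma}{1+\gamma}}\,\mathcal E,\qquad \max_{k\le K}\mathbb E f(x_k)-f^*\le C\lambda\frac{\sqrt S\,\mathcal E}{L}.$$

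**Theorem 2.** *Suppose Assumptions 1–3 hold, $S\ge S_0$, and $T\ge n_cnD^2/p$. Suppose also that, for some $\bar\sigma\ge0$ and $A\ge1$,*
$$V(x)\le\bar\sigma^2+AL(f(x)-f^*)\qquad\forall x.\tag{5}$$
*Put $\alpha=2$ and $\sigma^2=\bar\sigma^2+AL\Delta$. Then Algorithm 1 with Option 2 ends within $T$ rounds and, with $\epsilon$ as in (4),*
$$\mathbb E\|\nabla f(\hat x)\|^2\le C\epsilon^2,\qquad\mathbb Ef(\hat x)-f^*\le C\Gamma.$$

**Theorem 3.** *Fix a problem with $p\ge5$ that satisfies Assumptions 1–4 with $\alpha=2$ and has all its minimizers in $\mathbb B$. A penalized version of Algorithm 1 uses at most $T$ rounds and satisfies*
$$\limsup_{T\to\infty}\ S^{\frac23+\frac4{3p}}\;\mathbb E\|\nabla f(\hat x)\|^2\le C(\sigma^2+L^2R^2).$$

**Remark 1.** For $n_c=1$, the condition $T\ge n_cnD^2/p$ follows from the condition $T\ge n^3/p$ of [4]. We have $\mathcal E=\mathcal O(S^{-1/2})$ whenever $\alpha\ge4/3$. For $\alpha=2$ we have $\mathcal E=\mathcal O(S^{-1/2-2/\bar p})$, and the optimality gap tends to zero, whereas [4] bounds it by $\mathcal O(1)$.

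By (3), condition (2) implies (5) with $\bar\sigma^2=\sigma_1^2+\sigma_2^2$ and $A=2$. The assumptions of [7] imply (5) in the same way. For $p\ge5$, Theorem 2 gives the rate $\mathcal O(S^{-2/3-4/(3p)}+S^{-2/p}D/T)$.

The proofs rest on four lemmas.

**Lemma 1.** *A subroutine call takes at most $bMT/S+3D$ rounds, where $M=1$ for Grad. Each output is within $MpL\delta$ of its ideal version. Given the past, the ideal versions satisfy the following.*

- *Grad$(b;x)$ has mean $\nabla f(x)$ and variance at most $V(x)/b$.*
- *The output $d^a$ has mean $\mathbb E\nabla f(X^a)-\nabla f(y^a)$ and variance at most $L^2\,\mathbb E\|X^a-y^a\|^2/b$.*

*Proof.* The round count is immediate. By (3), each difference quotient is within $L\delta/2$ of the partial derivative. Hence each report is within $pL\delta$ of its ideal version.

The matrix $\Pi=\frac p{n_c}\sum_{j\in\mathcal I}e_je_j^\top$ satisfies $\mathbb E\Pi=I$ and $\mathbb E\|\Pi v\|^2=\frac p{n_c}\|v\|^2$. This gives the means. The $n\tau$ contributions to $d^a$ are independent, and each selects task $a$ with probability $1/M$. So the variance is at most
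$$\frac{M^2}{(n\tau)^2}\cdot\frac{n\tau}M\cdot\frac p{n_c}L^2\,\mathbb E\|X^a-y^a\|^2=\frac{MT}{S\tau}L^2\,\mathbb E\|X^a-y^a\|^2,$$
and $MT/(S\tau)\le1/b$. The same calculation applies to Grad. ∎

We now count rounds. The condition on $T$ says that $D\le T/\sqrt S$. Steps 1–4 take at most $T/4+(15+6\log_2S)D\le0.3T$ rounds. Under Option 1, step 5 takes at most $T/10+K^2T/S+3DK\le T/2$ rounds.

Under Option 2, $K\ge1$ implies $b\ge1$, since $\sigma^2\ge L\Gamma$ in Theorem 2. Thus $\lceil K/q\rceil b+Kq\le b+3K\sqrt b$. By (4), step 5 takes at most
$$\frac TS(b+3K\sqrt b)+3DK\le(0.1+3\cdot10^{-3/2}+0.3)T\le T/2$$
rounds. Both options therefore end within $4T/5$ rounds.

There are at most $T$ calls, each with $M\le S$. A coordinatewise median moves by at most the sum of the movements of its arguments. By the choice of $\delta$,
$$\text{every gradient estimate is within $\rho$ of its ideal version.}\tag{6}$$

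**Lemma 2.** *The error $\zeta$ of the ideal version of $g(0)$, as an estimate of $\nabla f(0)$, satisfies $\mathbb E\|\zeta\|^2\le C\rho^2$.*

*Proof.* Let $m_j=\frac1n\sum_i\mathbb E|\partial_jF_i(0,\xi_i)|^\alpha$. The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum Y_k|^\alpha\le2\sum\mathbb E|Y_k|^\alpha$ for independent centered $Y_k$ and $\alpha\in[1,2]$. Centering costs a factor at most $4$. So the $j$th error of one ideal call has $\alpha$th moment at most
$$8(n\tau)^{1-\alpha}(p/n_c)^{\alpha-1}m_j\le8(S/100)^{1-\alpha}m_j=:s_j^\alpha.$$
If $|\zeta_j|>ts_j$, then at least three of the five errors exceed $ts_j$ in absolute value. For $t\ge1$ this has probability at most $10t^{-3}$. Hence $\mathbb E\zeta_j^2\le21s_j^2$. Finally, Minkowski's inequality in $\ell_{2/\alpha}$ gives $\sum_jm_j^{2/\alpha}\le\sigma^2$. ∎

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that $\mathbb Ef(x_1)-f^*\le C_0\Gamma$.*

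*Proof.* See Appendix A. ∎

**Lemma 4.** *Suppose the ideal fresh estimates up to step $k$ have mean-square error at most $v$. Then*
$$\mathbb Ef(x_{k+1})-f^*+\frac1{8L}\sum_{j\le k}\mathbb E\|\nabla f(x_j)\|^2\le C_0\Gamma+\frac{3k}{8L}(v+\rho^2).$$

*Proof.* By (3),
$$f(x_{j+1})\le f(x_j)-\frac1{8L}\Big(\|\nabla f(x_j)\|^2+\frac34\|g_j\|^2-\|g_j-\nabla f(x_j)\|^2\Big).\tag{7}$$
Let $j_0\le j$ be the latest fresh step. The error $g_j-\nabla f(x_j)$ is the sum of the ideal fresh error, a sum of martingale differences, and a vector of norm at most $\rho$. Lemma 1 gives
$$\mathbb E\|g_j-\nabla f(x_j)\|^2\le3(v+\rho^2)+\frac3{16q}\sum_{s=j_0}^{j-1}\mathbb E\|g_s\|^2.$$
These moments are finite by induction. Each $s$ occurs for at most $q$ values of $j$. When (7) is summed, its terms $\frac34\|g_j\|^2$ therefore absorb the last sum. Lemma 3 completes the proof. ∎

**Proof of Theorem 1.** If steps 3 and 4 are skipped, then $x_1=0$ and the fresh estimate equals $g(0)$. Otherwise $\|x_1\|\le R$ and $LR^2/\sqrt S\le\Gamma$. In both cases, Lemmas 1 and 2 allow $v=C(\rho^2+L\Gamma/\sqrt S)$. Lemma 4 gives
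$$\frac1K\sum_{k\le K}\mathbb E\|\nabla f(x_k)\|^2\le C\Big(\rho^2+\frac{L\Gamma}{\sqrt S}\Big),\qquad \mathbb Ef(x_k)-f^*\le\frac{C\sqrt S}L\Big(\rho^2+\frac{L\Gamma}{\sqrt S}\Big).$$
We have $LR\rho/\sqrt S\le\rho^2+L^2R^2/S$ and $S^{-1/2}\le S^{-2/\bar p}$. Hence $L\Gamma/\sqrt S\le2\lambda\mathcal E$. Also $\rho^2\le\mathcal E$. The claim follows from Hölder's inequality $\|y\|_{1+\gamma}^2\le p^{(1-\gamma)/(1+\gamma)}\|y\|^2$. ∎

**Proof of Theorem 2.** Condition (5) at $0$ gives Assumption 4. If $K=0$, then $L\Gamma<\epsilon^2$, and the claims follow from (3) and Lemma 3.

Let $K\ge1$. We show by induction that $\mathbb Ef(x_j)-f^*\le2C_0\Gamma$. Lemma 3 covers $j=1$. If the bound holds for $j\le k$, then (5) and Lemma 1 allow $v=2C_0\sigma^2/b=2C_0\epsilon^2$. Since $K\epsilon^2\le L\Gamma$ and $\rho^2\le\epsilon^2/10$, Lemma 4 yields
$$\mathbb Ef(x_{k+1})-f^*+\frac1{8L}\sum_{j\le k}\mathbb E\|\nabla f(x_j)\|^2\le C_0\Gamma+\frac38\Big(2C_0+\frac1{10}\Big)\Gamma\le2C_0\Gamma.$$
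This closes the induction. Taking $k=K\ge L\Gamma/(2\epsilon^2)$ gives the gradient bound. ∎

**Proof of Theorem 3.** Add the known $L$-smooth penalty $P(x)=\frac L2(\|x\|-2R)_+^2$ to every $F_i$, and write $f_P=f+P$. The new samples are $2L$-smooth, and the minimizers and the minimum are unchanged.

We have $\|x\|^2\le8R^2+4P(x)/L$ and $P\le f_P-f^*$. So the second moment $V_P$ of the penalized gradients satisfies
$$V_P(x)\le2\sigma^2+8L^2\|x\|^2\le2\sigma^2+64L^2R^2+32L(f_P(x)-f^*).$$
Thus Theorem 2 applies to $f_P$ for large $T$.

Make $p+1$ independent runs, the first with $\lfloor T/2\rfloor$ rounds and the others with $\lfloor T/(2p)\rfloor$ rounds each. Return the first output of norm at most $2R$, or $0$ if there is none. At such an output, $\nabla f=\nabla f_P$.

The function $f_P$ is coercive and has no minimizer outside $\mathbb B$. Hence $\inf_{\|x\|\ge2R}f_P>f^*$. By Theorem 2 and Markov's inequality, each run is rejected with probability $\mathcal O(S^{-2/p})$, with a constant depending on the problem.

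Since $2/3+4/(3p)<1$, the last two terms of (4) are negligible as $T\to\infty$. For large $T$, the first run therefore contributes at most $C(\sigma^2+L^2R^2)S^{-2/3-4/(3p)}$ to $\mathbb E\|\nabla f(\hat x)\|^2$. By independence, the later runs contribute $\mathcal O(S^{-2/p}\cdot S^{-2/3-4/(3p)})$. The event that all runs are rejected contributes $\mathcal O(S^{-2})$. ∎

**Remark 2.** Forwarding puts up to $n$ reports on a link per round, but only the $M$ sums are needed. On a breadth-first spanning tree, they can be collected and broadcast in $M-1+2D$ rounds, using one $p$-vector per link, direction and round. This is the message size of [4].

The additional cost is at most $2\sum_l|\mathcal N_l|\le4\cdot5^{-p}S\le4\cdot5^{-p}nT$ rounds. It fits in the unused $T/5$ rounds whenever $n\le5^p/20$.

## 4 Worst-Case Examples

Two families of examples show that Theorem 1 is sharp, even when all observations are available to a central processor.

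**Theorem 4.** *Let $S\ge1$, $\gamma\in[0,1]$ and $\Delta\le LR^2/2$. For every randomized algorithm in the model of Section 2.1, there is a problem satisfying Assumptions 2–4, with identically distributed agents, such that*
$$\mathbb E\|\nabla f(\hat x)\|_{1+\gamma}^2\ge c\,p^{\frac{1-\gamma}{1+\gamma}}\min\{\sigma^2,\ L\Delta,\ \mathcal E\}.\tag{8}$$

The initial point satisfies $\|\nabla f(0)\|^2\le\min\{\sigma^2,2L\Delta\}$, and $\mathcal E\ge\sigma^2/S_0$ when $S<S_0$. Together with Theorem 1, this shows that **the right side of (8) is the minimax rate up to absolute constants** whenever $S\ge1$, $T\ge n_cnD^2/p$ and $p\ne4$. The examples depend on $T$, so they do not conflict with Theorem 3.

Let $\theta,U_1,U_2,\dots$ be independent with density $\varphi(u)=\prod_j\cos^2(\pi u_j/2)$ on $[-1,1]^p$. Let $B_1,B_2,\dots$ be further independent Bernoulli$(\nu)$ variables. The $nT$ samples are
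$$\xi_k=B_k(\theta+sU_k),\qquad s^2=\nu S.$$

**Lemma 5.** *Suppose an estimator sees each $B_k$ and at most $4n_c$ linear functionals of each $\xi_k$, chosen on the basis of earlier observations. If $\hat\theta\in[-1,1]^p$ is its output, then $\mathbb E\|\hat\theta-\theta\|_1\ge p/100$.*

*Proof.* See Appendix B. ∎

In both families, a function value is a known number plus a linear functional of $\xi$. Since $2(n_c+1)\le4n_c$, Lemma 5 applies.

We have $\|y\|_{1+\gamma}\ge p^{1/(1+\gamma)-1}\|y\|_1$ and
$$\min\{\sigma^2,L\Delta,\mathcal E\}\le\min\{\rho^2,L\Delta\}+\min\{\sigma^2,L\Delta_S/\sqrt S\}.$$
It therefore suffices to prove $\mathbb E\|\nabla f(\hat x)\|_1\ge c\sqrt p\,\varepsilon$ with $\varepsilon^2$ comparable to each of the last two minima. We do so on average over a family of admissible problems.

### 4.1 Noise in the Linear Term

Take $\nu=1/S$, $s=1$, $\varepsilon=\frac12\min\{\rho,\sqrt{L\Delta}\}$, and
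$$F(x,\xi)=\frac L2\|x\|^2-\frac{\varepsilon S}{\sqrt p}\langle\xi,x\rangle.$$
Then $\nabla f(x)=Lx-\varepsilon\theta/\sqrt p$. The initial gap is at most $\varepsilon^2/(2L)\le\Delta$, and the minimizer has norm at most $\varepsilon/L\le R$. Also $\mathbb E\|\nabla F(0,\xi)\|^\alpha\le(2\varepsilon S)^\alpha/S\le\sigma^\alpha$.

Let $\hat\theta$ be $L\sqrt p\,\hat x/\varepsilon$ clipped to the cube. Lemma 5 gives
$$\mathbb E\|\nabla f(\hat x)\|_1\ge\frac\varepsilon{\sqrt p}\,\mathbb E\|\hat\theta-\theta\|_1\ge\frac{\sqrt p\,\varepsilon}{100}.$$

### 4.2 Noise in the Curvature

Take $\nu=1$, $s=\sqrt S$, $\mu=L/(4\sqrt S)$ and $\varepsilon^2=10^{-7}\min\{\sigma^2,L\Delta_S/\sqrt S\}$. Define
$$F(x,\xi)=\frac\mu2\|x\|^2-\frac\varepsilon{\sqrt p}\langle\mathbf 1,x\rangle+\frac\mu{16p}\langle\mathbf 1,x\rangle\langle\xi,x\rangle.\tag{9}$$
Its Hessian has norm at most $\mu+\mu(1+\sqrt S)/8\le L/2$, and $\|\nabla F(0,\xi)\|=\varepsilon\le\sigma$.

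Let $h_\theta$ be the mean of (9) given $\theta$. In the variable $y=\mu\sqrt p\,x/\varepsilon$,
$$\nabla h_\theta(x)=\frac\varepsilon{\sqrt p}(H_\theta y-\mathbf 1),\qquad H_\theta=I+\frac{\mathbf 1\theta^\top+\theta\mathbf 1^\top}{16p}.$$
The matrix $H_\theta-I$ has norm at most $1/8$ on $\ell_1$, $\ell_2$ and $\ell_\infty$. So $y_\theta=H_\theta^{-1}\mathbf 1$ satisfies $\|y_\theta-\mathbf 1\|_\infty\le1/7$.

*A small gradient identifies $\theta$.* For $d=\theta-\theta'$,
$$16H_\theta(y_{\theta'}-y_\theta)=\frac1p(\mathbf 1d^\top+d\mathbf 1^\top)y_{\theta'}=\Big(I+\frac{\mathbf 1\mathbf 1^\top}p\Big)d+e,\qquad\|e\|_1\le\frac27\|d\|_1.$$
The inverse of $I+\mathbf 1\mathbf 1^\top/p$ is $I-\mathbf 1\mathbf 1^\top/(2p)$, whose norm on $\ell_1$ is at most $3/2$. Therefore
$$\|y_{\theta'}-y_\theta\|_1\ge\frac89\cdot\frac1{16}\Big(\frac23-\frac27\Big)\|d\|_1\ge\frac{\|d\|_1}{48}.$$
Let $\hat y$ correspond to $\hat x$, and let $\hat\theta$ minimize $\|\hat y-y_{\theta'}\|_1$ over the cube. Then $\|\hat y-y_\theta\|_1\ge\|\hat\theta-\theta\|_1/96$, and so
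$$\|\nabla h_\theta(\hat x)\|_1\ge\frac\varepsilon{110\sqrt p}\|\hat\theta-\theta\|_1.\tag{10}$$

Put $\Lambda=\varepsilon^2/\mu\le4\cdot10^{-7}\Delta_S$. We have $h_\theta(0)=0$ and $\min h_\theta\ge-\Lambda$, and the minimizer has norm at most $2\varepsilon/\mu$. If $2\varepsilon/\mu\le R$, then (9) is admissible, and (10) and Lemma 5 finish the proof. This is always the case when $p\le4$, because then $\Delta_S\le LR^2/\sqrt S$.

*Hiding a minimizer in $\mathbb B$.* Suppose now that $R<2\varepsilon/\mu$, so that $p\ge5$. On $\mathbb B$ we have $h_\theta\le\frac9{16}\mu R^2+\varepsilon R\le5\Lambda$. Following the classical hidden-well argument [18], subtract from (9) the function
$$W_z(x)=7\Lambda\big(1-\|x-z\|^2/t^2\big)_+^2,\qquad t^2=112\Lambda/L,$$
where $z$ is independent and uniform in the shell $R/4\le\|z\|\le R/2$.

The smoothness constant of $W_z$ is at most $56\Lambda/t^2=L/2$. Since $t\le RS^{-1/p}/100$, its support lies in $\mathbb B$ and avoids $0$. The function $f=h_\theta-W_z$ satisfies $f(z)\le-2\Lambda<\min h_\theta$. Its minimizers therefore lie in $\mathbb B$, and its initial gap is at most $8\Lambda\le\Delta$. So this problem is admissible.

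Run the algorithm on (9) without the well. Its queries and output form at most $5pS$ points, all independent of $z$. Each lies in the support of $W_z$ with probability at most $2(2t/R)^p\le2\cdot50^{-p}/S$. Thus, with probability at least $1-10^{-3}$, none does.

On that event, the run with the well and the same randomness is identical, and $\nabla f(\hat x)=\nabla h_\theta(\hat x)$. Since $\|\hat\theta-\theta\|_1\le2p$, inequality (10) and Lemma 5 give
$$\mathbb E\|\nabla f(\hat x)\|_1\ge\frac\varepsilon{110\sqrt p}\Big(\frac p{100}-\frac{2p}{1000}\Big)\ge c\sqrt p\,\varepsilon.$$
This proves Theorem 4. ∎

**Remark 3.** For $\alpha=2$, the example of Section 4.1 satisfies every assumption of [4], with coordinate variances at most $\sigma^2/p$ and $\sigma_2=0$. Taking $n=2$, $n_c=1$ and $T=p$ shows that the factor $p^{(1-\gamma)/(1+\gamma)}$ is necessary there too. For $\gamma<1$, an $\ell_{1+\gamma}$ bound of the form stated in [4] cannot hold with a constant independent of $p$.

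## 5 Conclusion

Global variance and similarity bounds are unnecessary for the rate $\sqrt{p/(nT)}$ in decentralized ZO optimization with smooth samples. A moment at one point suffices, and Theorems 1 and 4 give the resulting minimax rate, with linear speedup in $n$ and $n_c$. Theorems 2 and 3 improve the best known exponent $2/3$.

ZORT uses twice as many evaluations per sample as the forward-difference version of ZOOM, and it needs bounds on the problem parameters. We have not closed the factor $\ln^{3/2}S$ at $p=4$, and we do not claim that Theorems 2 and 3 are optimal.

## Appendix

### A Proof of Lemma 3

If $\Gamma=\Delta$, the claim is immediate. If $J<1$, then $S<30^{\bar p}$. In that case $\Delta\le LR^2/2\le450LR^2S^{-2/\bar p}$, so $\Delta\le450\Gamma$. We may therefore assume that steps 3 and 4 are run.

Let $\tilde f(x)=f(x)+\langle\zeta,x\rangle$, with $\zeta$ from Lemma 2. The ideal version of $g(0)$ equals $\nabla\tilde f(0)$, and $f$ and $\tilde f$ have the same gradient differences. The score of $u\in\mathcal N_l$ thus estimates
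$$\tilde f(w(u))-\tilde f(u^-)=\big\langle\mathbb E_{X^u}\nabla\tilde f(X^u),\,w(u)-u^-\big\rangle.$$
Since $w(u)$ is a leaf below $u^-$, we have $\|w(u)-u^-\|\le\sum_{k\ge l}2r_k\le4r_l$.

Fix a leaf $u_J$ within $r_J$ of $x^*$, with ancestors $u_{J-1},\dots,u_0$. This branch is deterministic. Let $E_l$ be the largest absolute score error among the children of $u_{l-1}$. The selection rule gives
$$\tilde f(w(u_{l-1}))\le\tilde f(w(u_l))+2E_l.$$
Sum over $l$, and use $\nabla f(x^*)=0$ and $\|x_1-u_J\|\le2R$. This yields
$$f(x_1)-f^*\le\frac L2r_J^2+2R\|\zeta\|+2\sum_{l=1}^JE_l.\tag{11}$$

By Lemma 1, the ideal version of $g(u_{l-1})$ has expected distance at most $\sum_{k<l}2Lr_k/\sqrt{b_k}$ from $\nabla\tilde f(u_{l-1})$. In step 4, the at most $5^p$ children of $u_{l-1}$ have ideal outputs of conditional variance at most $16L^2r_l^2/b_l$ each. The expected largest deviation of these outputs from their means is therefore at most $4\cdot5^{p/2}Lr_l/\sqrt{b_l}$. With (6),
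$$\mathbb EE_l\le4r_l\Big(\rho+4\cdot5^{p/2}L\sum_{k\le l}\frac{r_k}{\sqrt{b_k}}\Big).$$
Using $\sum_{l\ge k}r_l\le2r_k$ and the definition of $b_k$, we obtain
$$\sum_l\mathbb EE_l\le4R\rho+CLR^2\sqrt{\frac{15^p}S}\;\Sigma,\qquad\Sigma=\sum_{k=1}^J\frac{2^{k(p/2-2)}}{\sqrt{\omega_k}}.$$
There are three cases.

- If $p\ge5$, then $\omega_k\ge c\,2^{-(J-k)/2}$, so $\Sigma\le C2^{J(p/2-2)}\sum_{i\ge0}2^{-i/4}$. Since $(15\cdot2^J)^p\le S$, we get $\sqrt{15^p/S}\,\Sigma\le C4^{-J}$.
- If $p=4$, then $\Sigma=J^{3/2}\le C\lambda$.
- If $p\le3$, then $\omega_k\ge c\,2^{-k/2}$, so $\Sigma\le C$.

Maximality of $J$ gives $4^{-J}\le900S^{-2/\bar p}$. Substituting in (11) and applying Lemma 2,
$$\mathbb Ef(x_1)-f^*\le C(\lambda LR^2S^{-2/\bar p}+R\rho)=C\Gamma.\qquad∎$$

### B Proof of Lemma 5

We follow the van Trees argument [20]. Condition on the internal randomness of the estimator.

The density $\varphi$, extended by zero, is $C^1$ with compact support. Its score $\ell=\nabla\log\varphi$ has mean zero and covariance $\pi^2I$. We may assume that the functionals applied to $\xi_k$ are the orthonormal columns of a matrix $Q_k$, with at most $4n_c$ columns.

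Given the past, $Q_k^\top U_k$ has a $C^1$ density with score $\mathbb E[Q_k^\top\ell(U_k)\mid Q_k^\top U_k]$. The score of the $k$th observation with respect to $\theta$ is therefore
$$Z_k=-\frac{B_k}s\,Q_k\,\mathbb E[Q_k^\top\ell(U_k)\mid Q_k^\top U_k].$$
It has mean zero given $\theta$ and the past. Jensen's inequality gives
$$\mathbb E\|Z_k\|^2\le\frac{4n_c\pi^2\nu}{s^2}=\frac{4n_c\pi^2}S.$$

The joint density of $\theta$ and all observations has score $Z=\ell(\theta)+\sum_{k\le nT}Z_k$. Its terms are orthogonal, so
$$\mathbb E\|Z\|^2\le\pi^2p+\frac{4\pi^2n_cnT}S=5\pi^2p.$$
The joint density is $C^1$ and compactly supported in $\theta$. Integration by parts therefore gives $\mathbb E\langle\hat\theta-\theta,Z\rangle=p$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac p{5\pi^2}\ge\frac p{50}.$$
Every coordinate of $\hat\theta-\theta$ is at most $2$ in absolute value, so $\mathbb E\|\hat\theta-\theta\|_1\ge p/100$. ∎
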